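\documentclass[]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\begin{document}
\title{Waves below the stationary threshold outrun the signals in isotropic first-order fields of dimension two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which waves can be the first instability of a scalar isotropic neural field with one finite propagation speed $v$. For first-order local dynamics we give the complete answer in dimensions $d\le3$. If $d=1$, no wave strictly precedes the stationary instability. If $d=2,3$, a wave of frequency $\omega$ and wavenumber $k$ does so for some kernel if and only if $\omega>vk$, and the kernel can be chosen as a Mexican hat with exactly one sign change. For damped oscillators on the line, Mexican hats realize every wave with $\omega\neq vk$. The speed bound also holds at finite amplitude: a first-order field with $d\le3$, whose nonlinearity is nondecreasing with maximal slope below the stationary threshold, has no nonconstant bounded traveling wave of speed at most $v$.
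\end{abstract}

\section{Introduction}
Signals in extended systems, and in neural tissue in particular, need time to cover the distance between two interacting units. This delay can turn the onset of a stationary pattern into the onset of a wave~\cite{HBW,AH}. A basic aim of the theory is to predict from the spatial interaction whether this happens and which wave appears. The usual rule of thumb assigns stationary patterns to local excitation with lateral inhibition, the Mexican hat, and waves to the reverse interaction.

Hutt~\cite{Hutt} challenged this rule. For damped oscillators on the line he found wave instabilities with locally excitatory kernels, concluded that the sign of the kernel does not determine the instability, and asked for a classification in two and three dimensions. His analysis is of first order in $1/v$. Moreover, the kernels for which he displays a nonzero critical wavenumber become excitatory again at long range.

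For general kernels, Atay and Hutt~\cite{AH,HA} gave sufficient conditions for stability, bounds on the frequency and expansions for large $v$. Amplitude equations at a given wave instability are derived in~\cite{VCM}. Particular kernels have been treated in two dimensions~\cite{Coombes,Spek}, with an additional constant delay~\cite{Veltz}, and with a temporal filter that removes the stationary instability~\cite{Shamsara}. Conditions for wave trains under a purely constant delay are given in~\cite{Senk}. To our knowledge, the set of waves that can occur at onset has not been determined.

The present work determines this set for isotropic first-order fields with a single propagation speed in dimensions $d\le3$. The starting point is that the dispersion function solves the wave equation in the variables $(\omega,k)$, with the frequency in the role of time. A maximum principle then shows that every growing mode below the stationary threshold has phase velocity greater than $v$, and that there is no such mode on the line (Theorem~\ref{thm_speed}). The same principle excludes slow traveling waves of any amplitude when the nonlinearity is nondecreasing with maximal slope below that threshold (Theorem~\ref{thm_nonlinear}). Conversely, for $d=2,3$ every faster wave is the only critical mode of some Mexican hat. For the damped oscillators of~\cite{Hutt} on the line, this is true of every wave whose phase velocity differs from $v$ (Theorem~\ref{thm_hat}). No expansion in $1/v$ is used.

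Section~\ref{sec_model} introduces the model and proves the restrictions valid for all kernels. Section~\ref{sec_hats} constructs the Mexican hats and their nonlinear waves. Section~\ref{sec_summary} lists what remains open, and the appendix proves three technical lemmas.

\section{The generic model and its speed bound}\label{sec_model}
Throughout, $d\in\{1,2,3\}$. The activity obeys
\begin{equation}\label{eqn_model}
T(\partial_t)V(x,t)=\int_{\R^d}M(y)\,S\Big[V\Big(x-y,t-\frac{|y|}{v}\Big)\Big]dy+I_0,
\end{equation}
where $M$ is real, radial and integrable, $0<v<\infty$, and
\[
T(\lambda)=1+\gamma\lambda+\eta\lambda^2,\qquad \gamma>0,\quad\eta\ge0 .
\]
The case $\eta=0$ is the standard first-order neural field. The case $\eta=1$, $d=1$ is the one applied in~\cite{Hutt}. In all definitions and proofs we choose the unit of length so that $v=1$; we restore $v$ in the theorems.

Let $\theta$ be the first coordinate of a uniformly distributed unit vector in $\R^d$, and let $\langle\cdot\rangle$ be the average over $\theta$. Put $\nu=(d-1)/2$ and $\Omega(x)=\langle e^{ix\theta}\rangle$. Thus $\Omega(x)$ is $\cos x$, $J_0(x)$ or $\sin x/x$. For $f\in L^1(0,\infty)$ write
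\[
\tilde f(\omega,k)=\int_0^\infty f(r)e^{-i\omega r}\Omega(kr)\,dr .
\]
Then $|\tilde f|\le\|f\|_1$, and $\tilde f\to0$ as $k\to\infty$, uniformly for bounded $\omega$. The derivatives of $\tilde f$ up to order two are bounded by $\int(1+r^2)|f|\,dr$.

Let $m(r)=|\mathbb S^{d-1}|r^{d-1}M(r)$, so that $\hat M(k)=\tilde m(0,k)$ is the Fourier transform of $M$. At a constant state $V_0$ the control parameter is the gain $s=S'(V_0)>0$. A perturbation with wavenumber $k\ge0$ and time dependence $e^{\lambda t}$ satisfies
\begin{equation}\label{eqn_disp}
T(\lambda)=s\int_0^\infty m(r)e^{-\lambda r}\Omega(kr)\,dr .
\end{equation}
The \emph{stationary threshold} is $s_0=1/\mu\in(0,\infty]$, where $\mu=\sup_k\hat M(k)\ge0$. For $p=(\omega,k)\in[0,\infty)^2$ set
\[
\Lambda(p)=\frac{\tilde m(p)}{T(i\omega)},\qquad
\frac1{s_c}=\sup\{\Lambda(p):\Lambda(p)\in\R\}.
\]
Taking $\omega=0$ shows $s_c\le s_0$. For $s<s_c$ no root of (\ref{eqn_disp}) lies on the imaginary axis. Roots in the right half-plane are bounded for bounded $s$, and there are none at $s=0$. By the argument principle there is no root with $\Re\lambda\ge0$ for $s<s_c$.

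Since $\Lambda$ vanishes at infinity, the supremum is attained if $s_c<\infty$. We call the maximizers the \emph{critical modes}. A critical mode with $\omega,k>0$ is a \emph{wave instability}, and it \emph{precedes} the stationary instability if $s_c<s_0$.

\begin{lemma}\label{lem_max}
If $|\omega|\le k$, or if $d=1$, then $\Re\tilde m(\omega,k)\le\mu$.
\end{lemma}
\begin{proof}
For $d=1$ we have $\Re\tilde m=\frac12[\hat M(k+\omega)+\hat M(k-\omega)]$. For $d=2,3$ we use a positivity argument of the kind that is classical for hyperbolic equations~\cite{Protter,PW}. By Bessel's equation, for each $r\ge0$ the function $w=k^\nu\Omega(kr)\cos\omega r$ satisfies
\[
w_{\omega\omega}-w_{kk}=\frac{\nu(1-\nu)}{k^2}\,w,\qquad w_\omega(0,k)=0 .
\]
Let $0\le\omega<k$, and let $\Delta$ be the triangle with vertices $(\omega,k)$ and $(0,k\pm\omega)$. D'Alembert's formula gives
\begin{equation}\label{eqn_volterra}
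w(\omega,k)=\frac{w(0,k+\omega)+w(0,k-\omega)}2
+\frac{\nu(1-\nu)}2\iint_\Delta\frac{w(\omega',k')}{k'^2}\,d\omega'dk' .
\end{equation}
Integrating against $m(r)\,dr$ and using also the case $r=0$, we see that $w=k^\nu(\mu-\Re\tilde m)$ satisfies (\ref{eqn_volterra}). This function is nonnegative at $\omega=0$. On $\Delta$, Eq.~(\ref{eqn_volterra}) is a Volterra equation with bounded kernel, and the kernel is nonnegative because $0\le\nu\le1$. Its Neumann series converges and has nonnegative terms, so $w\ge0$. The remaining cases follow by continuity and evenness in $\omega$.
\end{proof}

\begin{theorem}\label{thm_speed}
Let $d\le3$, and let $\lambda$ be a root of the dispersion relation with $\Re\lambda\ge0$. If $|\Im\lambda|\le vk$, or if $d=1$, then
\[
\Re T(\lambda)\le s/s_0 .
\]
In particular, let $\eta=0$ and $s<s_0$. For $d=1$ there is no root with $\Re\lambda\ge0$. For $d=2,3$ every such root has $|\Im\lambda|>vk$.
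\end{theorem}
\begin{proof}
Write $\lambda=a+i\omega$. For $a>0$ the Fourier transform of $M(x)e^{-a|x|}$ is the convolution of $\hat M$ with a Poisson kernel. So it is at most $\mu$ for every $a\ge0$. Apply Lemma~\ref{lem_max} to this kernel and take real parts in (\ref{eqn_disp}). If $\eta=0$, then $\Re T(\lambda)=1+\gamma a\ge1$.
\end{proof}

The difference between the line and the plane shows up for ordinary kernels. Take $d=2$, $\eta=0$, $\gamma=v=1$ and $M(x)=(1-|x|/2)e^{-|x|}/2\pi$. Then
\[
\hat M(k)=\frac{3k^2}{2(1+k^2)^{5/2}},\qquad \Lambda(\omega,0)=\frac{i\omega}{(1+i\omega)^4}.
\]
Here $\mu=(3/5)^{5/2}<0.28$, whereas $\Lambda(\sqrt2-1,0)=(\sqrt2+1)/8>0.30$. Hence this field with local excitation and lateral inhibition becomes unstable to oscillations before it reaches its Turing threshold.

The next theorem needs no linearization. It covers fronts, pulses, spots and periodic waves alike.

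\begin{theorem}\label{thm_nonlinear}
Let $d\le3$ and $\eta=0$. Let $S$ be nondecreasing with Lipschitz constant $0<\beta<s_0$. Suppose that $V(x,t)=U(x-ct)$ solves (\ref{eqn_model}), with $c\in\R^d$ and $U$ bounded and $C^1$. If $|c|\le v$, or if $d=1$, then $U$ is constant.
\end{theorem}
\begin{proof}
The function $V-\hat M(0)S(V)$ increases with slope at least $1-\beta\mu>0$, so there is a constant state $V_0$. Put $u=U-V_0$ and $f=S(U)-S(V_0)$. With $Y=y-c|y|$,
\begin{equation}\label{eqn_profile}
u-\gamma c\cdot\nabla u=\mathcal Mf,\qquad \mathcal Mf(x)=\int M(y)f(x-Y)\,dy .
\end{equation}
The symbol of $\mathcal M$ is $\tilde m(-c\cdot\xi,|\xi|)$. By Lemma~\ref{lem_max} and Plancherel's theorem, $\int g\,\mathcal Mg\le\mu\|g\|_2^2$ for all real $g\in L^2$.

We use the nonlinearity as a multiplier, as in Popov's method. Let $\chi=e^{-\eps|x-x_0|}$ and $X=\sup_{x_0}\|\chi f\|_2<\infty$. Let $\Psi(u)=\int_0^u[S(V_0+z)-S(V_0)]\,dz$. Then $0\le\Psi(u)\le uf$, $f^2\le\beta uf$ and $f\nabla u=\nabla\Psi(u)$. For small $\eps$, integration by parts gives
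\[
\int\chi^2f\,(u-\gamma c\cdot\nabla u)\ \ge\ (1-2\gamma|c|\eps)\int\chi^2uf\ \ge\ \frac{1-2\gamma|c|\eps}{\beta}\,\|\chi f\|_2^2 .
\]
On the other hand,
\[
\big\|[\chi-\chi(\cdot-Y)]\,f(\cdot-Y)\big\|_2\le X\min(2,e^{\eps|Y|}-1).
\]
Therefore
\[
\int\chi^2f\,\mathcal Mf\le\mu X^2+X^2\int|M(y)|\min(2,e^{\eps|Y|}-1)\,dy .
\]
The last integral tends to zero with $\eps$. Take the supremum over $x_0$. Since $\mu<1/\beta$, we get $X=0$ for small $\eps$. Thus $f=0$ and $u=\gamma c\cdot\nabla u$, whose only bounded solution is $u=0$.
\end{proof}

\section{Application to Mexican hat interactions}\label{sec_hats}
By a \emph{Mexican hat} we mean a radial $C^\infty$ kernel that is positive for $|x|<r_0$, negative for $r_0<|x|<r_1$ and zero for $|x|\ge r_1$, for some $0<r_0<r_1$. A kernel \emph{realizes} $p_0=(\omega_0,k_0)$ if $s_c<s_0$ and $p_0$ is its only critical mode.

\begin{theorem}\label{thm_hat}
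Fix $\gamma,v>0$ and $\omega_0,k_0>0$.
\begin{itemize}
\item[(a)] Let $\eta=0$ and $d\in\{2,3\}$. The following are equivalent:
\begin{itemize}
\item[(i)] $p_0$ is a critical mode of some kernel with $s_c<s_0$;
\item[(ii)] $\omega_0>vk_0$;
\item[(iii)] some Mexican hat realizes $p_0$.
\end{itemize}
\item[(b)] Let $\eta>0$ and $d=1$. If $\omega_0\ne vk_0$, some Mexican hat realizes $p_0$. If also $|T(i\omega_0)-1|<1/4$, it can be chosen with $\int M>0$.
\item[(c)] Let $\eta\ge0$, $d\in\{2,3\}$ and $\omega_0>vk_0$. For every sufficiently small $\rho>0$, some Mexican hat with $\int M>0$ realizes $(\rho\omega_0,\rho k_0)$.
\end{itemize}
\end{theorem}

The condition $\int M>0$ says that total excitation exceeds total inhibition, as assumed in~\cite{Hutt}. Theorems~\ref{thm_speed} and~\ref{thm_hat} therefore answer the existence question of that paper as follows.

\begin{corollary}
Let $d\le3$, $\gamma,v>0$ and $\eta\ge0$. There is a Mexican hat with $\int M>0$ whose wave instability precedes the stationary instability if and only if $(d,\eta)\ne(1,0)$.
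\end{corollary}

\subsection{Isolating a critical mode}
The main difficulty is to make one prescribed mode neutral while all others stay stable. From now on $\omega_0,k_0>0$ and $\omega_0\ne k_0$. We regard $T=T(i\omega)$ as a function of $p$, and write $[a,b]=\Im(\bar ab)$ for the determinant of $a,b\in\mathbb C=\R^2$. For continuous complex functions $Z,N$ on $[0,\infty)^2$, with $N$ nowhere zero, let
\[
\cC(Z,N)=\{p:\ Z(p)=-tN(p)\text{ for some }t\ge0\}.
\]
We say that $Z$ \emph{folds against $N$} at $p_0$ if $Z$ is $C^2$ near $p_0$ and, for some real vector $e=(e_1,1)$,
\begin{equation}\label{eqn_fold}
Z=0,\qquad Z_e=0,\qquad [Z_\omega,Z_{ee}]<0,\qquad [Z_\omega,N]<0\qquad\text{at }p_0 .
\end{equation}
Subscripts denote directional derivatives. We call $(Z,N)$ \emph{simple} at $p_0$ if in addition $\cC(Z,N)=\{p_0\}$.

For $Z=T-\tilde m$ we have $\cC(Z,T)=\{p:\Lambda(p)\in[1,\infty)\}$. So if $(T-\tilde m,T)$ is simple at $p_0$, then $M$ realizes $p_0$ with $s_c=1$. Moreover $\Lambda_\omega=-Z_\omega/T$ is not real at $p_0$. For compactly supported $M$ the critical root moves with velocity $d\lambda/ds=iT/Z_\omega$, whose real part is positive by (\ref{eqn_fold}). Hence stability is indeed lost at $s_c$.

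The following lemmas are proved in the appendix.

\begin{lemma}\label{lem_persist}
Let $Z$ fold against $N$ at $p_0$. Suppose that
\begin{itemize}
\item[(i)] near $p_0$, $Z_n\to Z$ in $C^2$ and $N_n\to N$ uniformly;
\item[(ii)] $Z_n(p_0)=0$ and the real differential of $Z_n$ at $p_0$ is singular;
\item[(iii)] every sequence $p_n\in\cC(Z_n,N_n)$ tends to $p_0$.
\end{itemize}
Then $(Z_n,N_n)$ is simple at $p_0$ for large $n$.
\end{lemma}

\begin{lemma}\label{lem_jet}
There is a six-dimensional space $\mathcal V$ of real functions in $C_c^\infty(1,2)$ on which $\psi\mapsto(\tilde\psi,\tilde\psi_\omega,\tilde\psi_k)(p_0)$ is a real-linear isomorphism onto $\mathbb C^3$.
\end{lemma}

Call a function $L$ \emph{admissible} if it is continuous and positive on $(0,\infty)$ and $\int(1+r^2)L\,dr<\infty$. The third lemma lets us work with an excitation of weight $\kappa$ concentrated at the origin and an inhibition of radial density $L$.

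\begin{lemma}\label{lem_smooth}
Let $0<\kappa<1$, let $L$ be admissible, and let $(T-\kappa+\tilde L,\,T)$ be simple at $p_0$. Then there are Mexican hats for which $(T-\tilde m,T)$ is simple at $p_0$ and $\int M$ is arbitrarily close to $\kappa-\int L$.
\end{lemma}

\subsection{Two and three dimensions}
An inhibition of constant radial density damps the modes with $\omega<k$ and leaves a whole curve of faster modes neutral, much as Landau damping spares fast waves in a plasma. A weak ripple on this inhibition will select one point of the curve.

\begin{proposition}\label{prop_fast}
Let $d\in\{2,3\}$, $\omega_0>k_0>0$ and $\tau\ge0$. There are $b\in(0,1)$ and an admissible $L$ such that $(b+i\gamma\omega+\tilde L,\ 1+i\tau\omega)$ is simple at $p_0$.
\end{proposition}
\begin{proof}
\emph{Step 1: the neutral curve.} For $\omega>k\ge0$ put
\[
h=\langle(\omega-k\theta)^{-1}\rangle,\qquad h_2=\langle(\omega-k\theta)^{-2}\rangle,\qquad J=\gamma\omega-Ah,
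\]
where $A=\gamma\omega_0/h(p_0)>0$. The density of $\theta$ is bounded below on $(-1,1)$. Hence $h\to\infty$ as $\omega\downarrow k$, and the average defining $h_2$ diverges if $0\le\omega\le k$.

We have $J_\omega=\gamma+Ah_2>0$ and $0\le h_k<h_2$. So the zero set of $J$ is a smooth graph $\omega=W(k)>k$ over $k\ge0$, with $W(k_0)=\omega_0$ and $0\le W'<1$. Put $\xi_0=\omega_0+k_0$. The function $W(k)+k$ has slope at least one and equals $\xi_0$ at $k_0$. Also
\begin{equation}\label{eqn_gap}
0<W(k)-k\le W(0)\le\xi_0-k_0\qquad(k\ge0).
\end{equation}

\emph{Step 2: the ripple.} For $\delta>0$ and $\zeta\in\mathbb C$ let
\[
q(r)=-2\delta^\nu r^{d-2}e^{-\delta r}\Re(\zeta e^{i\xi_0r}),\qquad R=1+Ah_2+\Re\tilde q,
\]
and let $R_*(k)=R(W(k),k)$. We claim that $\delta$ and $\zeta$ can be chosen so that
\begin{equation}\label{eqn_select}
R_*(k_0)=R_*'(k_0)=0,\qquad R_*''(k_0)>0,\qquad R_*(k)>0\ \text{ for }k\ne k_0 .
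\end{equation}
For $d=2,3$ and $\Re z>0$ we have, with principal powers,
\begin{equation}\label{eqn_laplace}
\int_0^\infty r^{d-2}e^{-zr}\Omega(kr)\,dr=(z+ik)^{-\nu}(z-ik)^{-\nu}.
\end{equation}
Use $y=(W(k)+k-\xi_0)/\delta$ as coordinate on the curve. By (\ref{eqn_gap}) and (\ref{eqn_laplace}), uniformly in $k\ge0$,
\begin{equation}\label{eqn_ripple}
\tilde q(W(k),k)=-\zeta\,(1+iy)^{-\nu}\,\big(\delta+i(W(k)-k-\xi_0)\big)^{-\nu}+O(|\zeta|\delta^\nu),
\end{equation}
and the last factor of the main term has modulus at most $k_0^{-\nu}$.

Put $C_0=1+Ah_2(p_0)$ and $\zeta'=\zeta(-2ik_0)^{-\nu}$. As $\delta\to0$ with $\zeta$ bounded, $R_*$ approaches $C_0-\Re[\zeta'(1+iy)^{-\nu}]$ in $C^2$ on bounded $y$-intervals. The conditions $R_*=dR_*/dy=0$ at $y=0$ are two real linear equations for $\zeta$. Their limit is the regular system $\Re\zeta'=C_0$, $\Im\zeta'=0$. So they are solvable for small $\delta$, and with this solution
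\[
R_*\to C_0\big[1-\Re(1+iy)^{-\nu}\big].
\]
The limit is positive for $y\ne0$ and has positive second derivative at $0$. This gives (\ref{eqn_select}) on any fixed bounded $y$-interval, once $\delta$ is small. Outside a sufficiently large such interval, (\ref{eqn_ripple}) gives $|\tilde q|\le1/2$, so $R_*\ge1/2$. The claim follows, and we fix $\delta$ and $\zeta$.

The function $F=R+iJ$ folds against the constant $1$ at $p_0$. Indeed, $F=F_e=0$ there for $e=(W'(k_0),1)$, and $[F_\omega,1]=-J_\omega<0$. From $R_*''=R_{ee}+R_\omega W''$ and $0=J_{ee}+J_\omega W''$ we obtain
\[
[F_\omega,F_{ee}]=R_\omega J_{ee}-J_\omega R_{ee}=-J_\omega R_*''<0 .
\]

\emph{Step 3: the kernel.} For small $\eps>0$ let
\[
L_\eps=A_\eps e^{-\eps r}+\eps q+\eps\psi_\eps,\qquad Z_\eps=\eps+i\gamma\omega+\tilde L_\eps,
\]
with $A_\eps\in\R$ and $\psi_\eps\in\mathcal V$ to be chosen. Put $F_\eps=\eps^{-1}\Re Z_\eps+i\Im Z_\eps$. The transform of $e^{-\eps r}$ is $\langle(\eps+i(\omega-k\theta))^{-1}\rangle$, so
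\begin{align}
\Re F_\eps&=1+A_\eps\Big\langle\frac1{\eps^2+(\omega-k\theta)^2}\Big\rangle+\Re(\tilde q+\tilde\psi_\eps),\label{eqn_re}\\
\Im F_\eps&=\gamma\omega-A_\eps\Big\langle\frac{\omega-k\theta}{\eps^2+(\omega-k\theta)^2}\Big\rangle+\eps\Im(\tilde q+\tilde\psi_\eps).\nonumber
\end{align}
We require $\Im\tilde\psi_\eps$ and its gradient to vanish at $p_0$. Then the condition $\Im F_\eps(p_0)=0$ determines $A_\eps$, and $A_\eps\to A$. By Lemma~\ref{lem_jet} we may still prescribe the value and gradient of $\Re\tilde\psi_\eps$ at $p_0$. We choose them so that
\[
\Re F_\eps=0,\qquad\nabla\Re F_\eps=\frac{R_\omega}{J_\omega}\,\nabla\Im F_\eps\qquad\text{at }p_0 .
\]
Since $F$ itself satisfies these identities, $\psi_\eps\to0$. Hence $F_\eps\to F$ in $C^2$ on compact subsets of $\{\omega>k\}$. The function $L_\eps$ is admissible for small $\eps$, because $|q|\le Ce^{-\delta r/2}$.

\emph{Step 4: all other modes.} Let $N_\eps=1+i\eps\tau\omega$, and suppose that $F_\eps(p_\eps)=-t_\eps N_\eps(p_\eps)$ with $t_\eps\ge0$ and $\eps\to0$. By (\ref{eqn_re}), $\Re\tilde q(p_\eps)\le-1+o(1)$. By (\ref{eqn_laplace}), $\tilde q$ vanishes at infinity, so $p_\eps$ is bounded.

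Equation (\ref{eqn_re}) also bounds $t_\eps$ and the average appearing in it. By Fatou's lemma, $\langle(\omega-k\theta)^{-2}\rangle$ is finite at any limit point $p$ of $p_\eps$. So $\omega>k$ at $p$. Passing to the limit gives $J(p)=0$ and $R(p)\le0$, and (\ref{eqn_select}) forces $p=p_0$.

By Lemma~\ref{lem_persist}, $(F_\eps,N_\eps)$ is simple for small $\eps$. The real-linear map $x+iy\mapsto\eps x+iy$ preserves orientation, and it takes this pair to $(Z_\eps,\eps(1+i\tau\omega))$. This proves the proposition with $b=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hat}(a) and (c)]
In (a), (iii) implies (i) by definition, and (i) implies (ii) by Theorem~\ref{thm_speed}. Given (ii), apply Proposition~\ref{prop_fast} with $\tau=\gamma$ and then Lemma~\ref{lem_smooth} with $\kappa=1-b$.

For (c), take $Z=b+i\gamma\omega+\tilde L$ from Proposition~\ref{prop_fast} with $\tau=0$. Choose $\psi_\rho\in\mathcal V$ so that $\tilde\psi_\rho$ and $\rho\eta\omega^2$ have the same value and gradient at $p_0$. Then $\psi_\rho=O(\rho)$. Put $\kappa=1-\rho b$ and $L_\rho(r)=\rho^2(L+\psi_\rho)(\rho r)$, which is admissible for small $\rho$. We have
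\[
Z_\rho(p):=\rho^{-1}(T-\kappa+\tilde L_\rho)(\rho p)=Z(p)-\rho\eta\omega^2+\tilde\psi_\rho(p).
\]
With $N_\rho=T(i\rho\omega)$, conditions (i) and (ii) of Lemma~\ref{lem_persist} hold as $\rho\to0$.

Let $p_\rho\in\cC(Z_\rho,N_\rho)$. Then $\Im Z_\rho(p_\rho)\le0$, so $\gamma\omega_\rho\le\|L+\psi_\rho\|_1$. Thus $N_\rho(p_\rho)\to1$, and all limit points of $Z_\rho(p_\rho)$ lie in $(-\infty,0]$. If $k_\rho$ were unbounded, one of them would have the form $b+i\gamma\omega$, which is impossible. So $p_\rho$ is bounded, and its limit points lie in $\cC(Z,1)=\{p_0\}$.

Lemma~\ref{lem_persist} now shows that $(T-\kappa+\tilde L_\rho,T)$ is simple at $\rho p_0$. Since $\kappa-\int L_\rho=1-O(\rho)$, Lemma~\ref{lem_smooth} completes the proof.
\end{proof}

\subsection{Damped oscillators on the line}
Here the curve $T(i\omega)$ is a parabola, and we exploit the convexity of its interior. The building blocks are the divergent gamma kernels of~\cite{Hutt,HA}, which we use for the inhibition.

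\begin{proof}[Proof of Theorem~\ref{thm_hat}(b)]
The function
\[
P(w)=1-\Re w-\eta\gamma^{-2}(\Im w)^2
\]
is concave and satisfies $P(T(i\omega))=0$. Since $P(0)>0$, we have $P(\sigma T(i\omega))<0$ for $\sigma>1$. Put $w_0=T(i\omega_0)$ and $\xi_\pm=\omega_0\pm k_0$. The five numbers $0,\pm\xi_+,\pm\xi_-$ are distinct. Fix $\kappa\in(0,1)$ and $B>4|w_0-\kappa|$. If $|w_0-1|<1/4$, choose them with $B<\kappa$.

\emph{Step 1: a thin loop touching the parabola.} Let $g(t)=(1+it)^{-\alpha}$. We claim that there is $t_0\in\R$ with the following property for all small $\alpha>0$. With $\zeta_0=(w_0-\kappa)/g(t_0)$, the function $P(\kappa+\zeta_0g(t))$ has a nondegenerate zero minimum at $t_0$ and is positive elsewhere, including in the limits $t\to\pm\infty$.

Let $H(x,y)=P(\kappa+(w_0-\kappa)e^{-x-iy})$. Concavity gives
\[
H(x,0)\ge(1-\kappa)(1-e^{-x})\qquad(x\ge0).
\]
Hence $H=a_1x+a_2y+O(x^2+y^2)$ near zero, with $a_1>0$. Define
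\[
\ell(t)=a_1\Re\log(1+it)+a_2\Im\log(1+it).
\]
In the variable $\vartheta=\arctan t$ this is $-a_1\log\cos\vartheta+a_2\vartheta$, which has positive second derivative and diverges at both ends. Let $t_0$ be its minimizer and put $E=\log(1+it)-\log(1+it_0)$. Then $\ell(t)-\ell(t_0)\ge c_1\min(|E|,|E|^2)$ for some $c_1>0$, and
\[
P(\kappa+\zeta_0g(t))=H(\alpha\Re E,\alpha\Im E).
\]

Fix a small $\delta>0$ and let $\alpha\le\delta$. Where $\alpha|E|\le\delta$, the right side equals $\alpha[\ell(t)-\ell(t_0)]+O(\alpha^2|E|^2)$. There $\alpha^2|E|^2\le\alpha\delta\min(|E|,|E|^2)$, so the right side is at least $\frac12\alpha c_1\min(|E|,|E|^2)$. Where $\alpha|E|\ge\delta$, we use that $|\Im E|<\pi$ and that $\Re E$ is bounded below. For small $\alpha$ we get $\alpha\Re E\ge\delta/2$, and the right side is at least $(1-\kappa)(1-e^{-\delta/2})-O(\alpha)>0$. This proves the claim.

Since $\Re g>0$ and $|\Im g|\le\alpha\pi/2$, we may fix $\alpha$ so small that also
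\begin{equation}\label{eqn_dc}
\inf_tP(\kappa-Bg(t))>0,\qquad B>4|\zeta_0| .
\end{equation}

\emph{Step 2: the kernel.} For $\zeta_\pm$ near $\zeta_0$ and $t_\pm$ near $t_0$, the function
\[
L(r)=\frac{\eps^\alpha r^{\alpha-1}e^{-\eps r}}{\Gamma(\alpha)}\Big[B-2\Re\sum_{j=\pm}\zeta_je^{i(\xi_j-\eps t_j)r}\Big]
\]
is admissible. Let $\phi(\xi)=\kappa-\int_0^\infty L(r)e^{-i\xi r}dr$. Then $\phi(-\xi)=\overline{\phi(\xi)}$ and
\[
\phi(\xi)=\kappa-Bg\Big(\frac\xi\eps\Big)+\sum_{j=\pm}\Big[\zeta_j\,g\Big(\frac{\xi-\xi_j}\eps+t_j\Big)+\bar\zeta_j\,g\Big(\frac{\xi+\xi_j}\eps-t_j\Big)\Big].
\]
Each of the five terms containing $g$ is $O(\eps^\alpha)$ outside any fixed neighborhood of its own center. The same holds for its derivatives with respect to $\xi/\eps$, $\zeta_j$ and $t_j$.

We impose
\[
\phi(\xi_j)=w_0,\qquad \eps\,(P\circ\phi)'(\xi_j)=0\qquad(j=\pm).
\]
As $\eps\to0$ these six real equations converge in $C^1$ to a decoupled system. Its first equation is $\zeta_jg(t_j)=w_0-\kappa$, and after eliminating $\zeta_j$ the second is $\alpha\ell'(t_j)=0$. Since $\ell''(t_0)>0$, the implicit function theorem gives solutions $(\zeta_j,t_j)\to(\zeta_0,t_0)$.

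For small $\eps$, the function $P\circ\phi$ then has nondegenerate zero minima at $\pm\xi_+,\pm\xi_-$ and is positive elsewhere. Close to these points, on the scale $\eps$, this follows from Step~1, the imposed equations and $C^2$ convergence. Everywhere else it follows from the positive lower bounds in Step~1 and (\ref{eqn_dc}). Also $\kappa-\int L=\phi(0)\to\kappa-B$. We fix such an $\eps$, with $\phi(0)>0$ if $B<\kappa$.

\emph{Step 3: all other modes.} Put
\[
G=\kappa-\tilde L=\tfrac12[\phi(\omega+k)+\phi(\omega-k)],\qquad Z=T-G .
\]
By concavity,
\begin{equation}\label{eqn_concave}
P(G)\ge\tfrac12\big[P(\phi(\omega+k))+P(\phi(\omega-k))\big]\ge0 .
\end{equation}
Suppose $G=\sigma T(i\omega)$ with $\sigma\ge1$. Then $\sigma=1$, and all terms in (\ref{eqn_concave}) vanish. So both values $\phi(\omega\pm k)$ lie in $\{w_0,\bar w_0\}$. They are equal, since $P(\Re w_0)=\eta\omega_0^2>0$. They equal $w_0$, since $\Im G\ge0$. Thus $\omega=\omega_0$ and $\omega_0+k\in\{\xi_+,\xi_-\}$, which gives $k=k_0$. Hence $\cC(Z,T)=\{p_0\}$.

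\emph{Step 4: the fold.} At $p_0$ we have $T_\omega=i\gamma-2\eta\omega_0$ and $[T_\omega,w]=\gamma\,dP_{w_0}(w)$. So each $\phi'(\xi_j)$ is a real multiple of $T_\omega$. As $\eps\to0$, $\eps\phi'(\xi_j)$ tends to $-i\alpha(w_0-\kappa)/(1+it_0)$. Taking $\eps$ small enough, we therefore have
\[
[w_0-\kappa,\phi'(\xi_j)]<0,\qquad [w_0-\kappa,T_\omega]=\gamma(1-\kappa+\eta\omega_0^2)>0,
\]
and the multiples are negative.

Consequently $Z_\omega$ is a positive multiple of $T_\omega$, and $Z_k$ is a real multiple of it. This gives a null vector $e=(e_1,1)$. It also gives $[Z_\omega,T]<0$, because $[T_\omega,T]=-\gamma(1+\eta\omega_0^2)$. Along $p=p_0+ye$,
\[
P(G)=P(T-Z)=-\tfrac12\,dP_{w_0}(Z_{ee})\,y^2+o(y^2).
\]
By (\ref{eqn_concave}) and Step~2, the left side is at least a positive multiple of $y^2$. So $[Z_\omega,Z_{ee}]<0$. Thus $(Z,T)$ is simple at $p_0$, and Lemma~\ref{lem_smooth} applies.
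\end{proof}

\subsection{The nonlinear waves}
Finally, these instabilities produce traveling waves of the full equation.

\begin{corollary}\label{cor_waves}
Let $M$ be one of the Mexican hats constructed above, with $s_c=1$ and critical mode $(\omega_0,k_0)$. Let $S(V)=\tanh(sV)$ and $I_0=0$. For every small $a>0$ there are $s=1+a^2+o(a^2)<s_0$ and $\omega=\omega_0+o(a^2)$ for which (\ref{eqn_model}) has a periodic traveling wave
\[
V=2a\cos(\omega t-k_0x_1)+O(a^3).
\]
In particular, for $d=2,3$ the bound $v$ in Theorem~\ref{thm_nonlinear} cannot be replaced by any larger number.
\end{corollary}
\begin{proof}
We work in the Banach algebra of real $2\pi$-periodic functions of $z=\omega t-k_0x_1$ with summable Fourier coefficients. Let $\mathcal L_\omega$ be the multiplier with values $\Lambda(n\omega,|n|k_0)$, $n\in\mathbb Z$, where the formula for $\Lambda$ is used for frequencies of either sign. Its values and their $\omega$-derivatives tend to zero as $|n|\to\infty$, uniformly for $\omega$ near $\omega_0$. For $d=1$ this uses the Riemann--Lebesgue lemma and $\omega_0\ne k_0$. Hence $\mathcal L_\omega$ is $C^1$ in operator norm. Its values are $O(1/|T(in\omega)|)$, so any solution of $V=\mathcal L_\omega\tanh(sV)$ is a classical solution of (\ref{eqn_model}).

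Write $V=a(2\cos z+u)$, where $u$ has no harmonics $n=\pm1$. The equation becomes
\[
2\cos z+u=\mathcal L_\omega\big[a^{-1}\tanh\big(sa(2\cos z+u)\big)\big].
\]
It is $C^1$ in $(\omega,s,u,a^2)$ and holds at $(\omega_0,1,0,0)$. On the harmonics $n\ne\pm1$ the operator $1-\mathcal L_{\omega_0}$ is invertible, because $p_0$ is the only critical mode. On the first harmonic the linearized equation reads
\[
\Lambda_\omega(p_0)(\omega-\omega_0)+(s-1)-a^2=0 .
\]
Since $\Lambda_\omega(p_0)$ is not real, the implicit function theorem gives $(\omega,s,u)$ as a $C^1$ function of $a^2$, with the stated expansions. For the last assertion, note that $S$ has Lipschitz constant $s<s_0$ and that Theorem~\ref{thm_hat}(a) allows any ratio $\omega_0/k_0>v$.
\end{proof}

\section{Summary}\label{sec_summary}
For isotropic first-order fields with one propagation speed, the wave instabilities that can precede the stationary one are now known in all three physical dimensions. There are none on the line. In the plane and in space they are exactly the waves faster than the signals. Requiring local excitation and lateral inhibition removes none of them. For damped oscillators on the line, the same sign pattern permits every wave with $\omega\ne vk$.

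Our Mexican hats have a narrow excitatory core and a wide, modulated inhibitory surround, and we make no claim that a typical hat behaves like them. We have not determined the stability of the waves in Corollary~\ref{cor_waves}. For $\eta>0$ the classification remains open on the line $\omega=vk$ when $d=1$, and outside the range of Theorem~\ref{thm_hat}(c) when $d=2,3$. For $d\ge4$ the coefficient $\nu(1-\nu)$ in (\ref{eqn_volterra}) is negative, and our proof of the speed bound does not apply.

\appendix
\section*{Appendix: Proofs of the technical lemmas}
\begin{proof}[Proof of Lemma~\ref{lem_persist}]
Since $Z_\omega(p_0)\ne0$, for large $n$ the differential of $Z_n$ has a null vector $e_n=(e_{n,1},1)$, and $e_n\to e$. The strict inequalities in (\ref{eqn_fold}) persist.

Suppose that along a subsequence $Z_n(p_n)=-t_nN_n(p_n)$ with $t_n\ge0$ and $p_n\ne p_0$. By (iii), $p_n\to p_0$. Write $p_n-p_0=x_n(1,0)+y_ne_n$. Taylor's formula and (i) give
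\[
x_nZ_\omega+\tfrac12y_n^2Z_{ee}+t_nN=o(|x_n|+y_n^2+t_n),
\]
with the coefficients evaluated at $p_0$. Divide by $|x_n|+y_n^2+t_n$ and pass to a convergent subsequence. We obtain $xZ_\omega+yZ_{ee}+tN=0$ with $y,t\ge0$ and $(x,y,t)\ne0$. The determinant with $Z_\omega$ and (\ref{eqn_fold}) give $y=t=0$. Then $x=0$ as well, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_jet}]
It suffices to show that the map is onto $\mathbb C^3$ when $\psi$ ranges over all real functions in $C_c^\infty(1,2)$. Otherwise there are complex numbers $a,b,b'$, not all zero, with
\[
\Re\big[e^{-i\omega_0r}\big((a+br)\Omega(k_0r)+b'r\Omega'(k_0r)\big)\big]=0
\]
on $(1,2)$, and by analyticity for all $r>0$. As $x\to\infty$, with $x'=x-\nu\pi/2$ and a constant $C>0$,
\[
x^\nu\Omega(x)=C\cos x'+O(1/x),\qquad x^\nu\Omega'(x)=-C\sin x'+O(1/x).
\]
The leading part of the relation is a trigonometric polynomial in $r$ with the four distinct frequencies $\pm\omega_0\pm k_0$. It tends to zero, so its coefficients vanish. They are nonzero multiples of $b\pm ib'$ and their conjugates, so $b=b'=0$. The same argument then gives $a=0$, a contradiction.
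\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_smooth}]
Let $K_n(r)$ be the radial density of a smooth radial probability density on $\R^d$ that is positive exactly for $|x|<1/n$. Let $L_n\ge0$ be smooth and positive exactly on $(1/n,n)$, with $L_n\to L$ in $L^1((1+r^2)dr)$ and uniformly on $[1,2]$. Then $\kappa\tilde K_n-\tilde L_n\to\kappa-\tilde L$ in $C^2$ on bounded sets.

By Lemma~\ref{lem_jet} there are $\psi_n\to0$ in $\mathcal V$ such that, for $m_n=\kappa K_n-L_n-\psi_n$, the transform $\tilde m_n$ has the same value and gradient at $p_0$ as $\kappa-\tilde L$. For large $n$, $m_n$ is the radial density of a Mexican hat, and $\int m_n\to\kappa-\int L$. Conditions (i) and (ii) of Lemma~\ref{lem_persist} hold for $Z_n=T-\tilde m_n$ and $N_n=T$.

To check (iii), let $\tilde m_n(p_n)=\sigma_nT(i\omega_n)$ with $\sigma_n\ge1$. The norms $\|m_n\|_1$ are bounded, while $|T(i\omega)|$ is bounded below and tends to infinity. So $\omega_n$ and $\sigma_n$ are bounded.

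Suppose that $k_n\to\infty$ along a subsequence. Then $(\tilde L_n+\tilde\psi_n)(p_n)\to0$, and $\tilde K_n(p_n)$ lies within $\omega_n/n$ of the interval $[-1,1]$. In the limit, some number $\sigma T(i\omega)$ with $\sigma\ge1$ lies in $[-\kappa,\kappa]$. Its imaginary part forces $\omega=0$, so $\sigma\le\kappa<1$, a contradiction.

Hence $p_n$ is bounded, and its limit points lie in $\cC(T-\kappa+\tilde L,T)=\{p_0\}$. Lemma~\ref{lem_persist} now applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Hutt} A. Hutt, Local excitation-lateral inhibition interaction yields wave instabilities in spatial systems involving finite propagation delay, arXiv:nlin/0610037 (2006).
\bibitem{HBW} A. Hutt, M. Bestehorn and T. Wennekers, Pattern formation in intracortical neuronal fields, Network: Comput. Neural Syst. 14 (2003), 351--368.
\bibitem{AH} F. M. Atay and A. Hutt, Stability and bifurcations in neural fields with finite propagation speed and general connectivity, SIAM J. Appl. Math. 65 (2005), 644--666.
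\bibitem{HA} A. Hutt and F. M. Atay, Analysis of nonlocal neural fields for both general and gamma-distributed connectivities, Physica D 203 (2005), 30--54.
\bibitem{VCM} N. A. Venkov, S. Coombes and P. C. Matthews, Dynamic instabilities in scalar neural field equations with space-dependent delays, Physica D 232 (2007), 1--15.
\bibitem{Coombes} S. Coombes, N. A. Venkov, L. Shiau, I. Bojak, D. T. J. Liley and C. R. Laing, Modeling electrocortical activity through improved local approximations of integral neural field equations, Phys. Rev. E 76 (2007), 051901.
\bibitem{Spek} L. Spek, M. Polner, K. Dijkstra and S. A. van Gils, Dynamics of delayed neural field models in two-dimensional spatial domains, arXiv:2009.08362.
\bibitem{Veltz} R. Veltz, Interplay between synaptic delays and propagation delays in neural field equations, SIAM J. Appl. Dyn. Syst. 12 (2013), 1566--1612.
\bibitem{Shamsara} E. Shamsara, M. E. Yamakou, F. M. Atay and J. Jost, Dynamics of neural fields with exponential temporal kernel, arXiv:1908.06324.
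\bibitem{Senk} J. Senk, K. Korvasov\'a, J. Schuecker, E. Hagen, T. Tetzlaff, M. Diesmann and M. Helias, Conditions for wave trains in spiking neural networks, arXiv:1801.06046.
\bibitem{Protter} M. H. Protter, A maximum principle for hyperbolic equations in a neighborhood of an initial line, Trans. Amer. Math. Soc. 87 (1958), 119--129.
\bibitem{PW} M. H. Protter and H. F. Weinberger, \emph{Maximum Principles in Differential Equations}, Prentice-Hall, 1967, Chapter 4.
\end{thebibliography}
\end{document}
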